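# A Large-Update Interior Point Method for Semidefinite Optimization with Arbitrary Monteiro–Zhang Scalings and a Smoothed Bound Doubly Logarithmic in the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a feasible primal-dual large-update method for semidefinite optimization (SDO) based on a parameterized logarithmic function. From a strictly feasible pair near the central path, it reaches duality gap $\varepsilon$ with $O(\sqrt n\log\frac n\varepsilon)$ Newton systems. This holds for every barrier update parameter and every choice of scalings in the Monteiro–Zhang family, including the HKM and AHO scalings. The standard kernel function bound for SDO is $O(\sqrt n\log n\log\frac n\varepsilon)$, for the Nesterov–Todd scaling. We then let the constraint matrices be arbitrary and perturb the right-hand side and the objective uniformly at random, by an amount $\sigma\le\frac12$ measured in the scaling of the initial center. On the perturbed problem, the same algorithm needs $O(\sqrt n\log\frac n\sigma+\log\log\frac n\varepsilon)$ Newton systems in expectation. No condition number appears in either bound.

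**Key words:** *semidefinite optimization, kernel function, large-update method, Monteiro–Zhang directions, smoothed complexity*

**Mathematics Subject Classification:** *90C22, 90C51, 90C60*

## 1 Introduction

Primal-dual interior point methods (IPMs) are the standard tool for solving SDO problems to high accuracy. Their large-update variants reduce the barrier parameter by a fixed factor and then recenter. With the classical logarithmic barrier they need $O(n\log\frac n\varepsilon)$ iterations. Peng, Roos and Terlaky [16] lowered this to $O(\sqrt n\log n\log\frac n\varepsilon)$ using self-regular functions, and Bai, El Ghami and Roos [5] developed a general analysis of kernel functions. Zerari, Benterki and Yassine [22] obtained the same bound for SDO with a kernel containing a logarithmic term. Their theorem is our starting point. It concerns the Nesterov–Todd (NT) direction only, and it charges at least $\sqrt n$ iterations for every digit of accuracy. We address both limitations.

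Consider first the search direction. Ai and Zhang [1] reached $O(\sqrt n\log\frac1\varepsilon)$ iterations in a wide neighborhood for linear complementarity problems. Li and Terlaky [10] extended this to SDO with the NT direction. Touil and Fathi-Hafshejani [20] report a kernel function with this order for linear optimization. Less is known for the other members of the Monteiro–Zhang (MZ) family. The long-step analyses in [10, 15] require scalings in which the primal and dual matrices commute, and for the Helmberg–Kojima–Monteiro (HKM) direction their bounds are at least linear in $n$. Monteiro [13] treats the whole family, including the Alizadeh–Haeberly–Overton (AHO) direction, but only in a narrow Frobenius-norm neighborhood.

Consider next the dependence on $\varepsilon$. Fast local convergence is known under strict complementarity [4, 11]. Mohammad-Nezhad, Sampourmahani and Terlaky [12] obtain a final phase of $O(\log\log\frac1\varepsilon)$ iterations under a different regularity condition. In these results the fast phase begins at a threshold that depends on the instance, and no polynomial bound on the time to reach it is given. Algebraic methods [17] depend on $\log\log\frac1\varepsilon$, but their cost is exponential in the dimension. Song and Zhang [18] use a different barrier to take about $\sqrt m$ steps per digit for $m$ constraints, which is still linear in $\log\frac1\varepsilon$. For linear optimization, Spielman and Teng [19] bounded the termination time of an IPM when all the data are randomly perturbed.

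We prove two theorems about one algorithm.

1. **Worst case (Theorem 5.3).** From a strictly feasible pair near the central path, the algorithm solves $O(\sqrt n\log\frac n\varepsilon)$ Newton systems. The constant is absolute. The update parameter $\theta\in(0,1)$ is arbitrary, and the MZ scaling may be chosen arbitrarily at each iteration.
2. **Smoothed case (Theorem 6.5).** Let the constraint matrices be arbitrary, and let $b$ and $C$ carry a uniform random perturbation of size $\sigma$, as defined in Section 6.1. The expected number of Newton systems is $O(\sqrt n\log\frac n\sigma+\log\log\frac n\varepsilon)$.

For the NT scaling alone, the order in the first theorem is that of [10], and we do not claim it as new. We know of no earlier large-update bound of this order for the whole MZ family. We also know of no earlier polynomial smoothed bound on the time an IPM for SDO takes to reach quadratic convergence. The second theorem rests on a quantitative form of the generic nondegeneracy of SDO [3, 9].

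Several ideas are borrowed. Giving extra weight to outlying eigenvalues comes from [1]. Lemma 3.1 adapts the arguments of [13, 14], and Lemma 4.2 is the exponential convexity argument of [16]. In Section 6 we use the smoothing parameterization familiar from [7]. We bound the derivative of a monotone map by comparing volumes, as in [2], and our eigenvalue estimate is in the spirit of Wegner's [21].

Section 2 fixes the notation and Section 3 presents the algorithm. Section 4 introduces the new function. Sections 5 and 6 prove the two theorems, and Section 7 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

The space $\mathbb S^n$ of symmetric matrices of order $n\ge2$ has dimension $N=n(n+1)/2\le n^2$ and inner product $A\bullet B=Tr(AB)$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the induced norm of a linear operator on $\mathbb S^n$. The identity operator is $\mathcal I$. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and scalar functions act on symmetric matrices through their eigenvalues. We put $A\circ B=(AB+BA)/2$. All computations are in exact arithmetic.

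We use two facts from matrix analysis [6].

* **(F1)** If $A,B\succ0$, then the vector $\log\lambda(AB)$ is a convex combination of permutations of $\log\lambda(A)+\log\lambda(B)$. This is Horn's majorization.
* **(F2)** If $f$ is continuously differentiable, then so is $W\mapsto f(W)$. In an eigenbasis of $W$, its derivative multiplies entry $(i,j)$ by the divided difference of $f$ at $\lambda_i(W)$ and $\lambda_j(W)$. This is the Daleckii–Krein formula.

### 2.2 Preliminaries

Let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent. Put $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$. We consider
$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$
The duality gap of a feasible pair is $X\bullet S$. We assume that there is a feasible pair with $X,S\succ0$. Then, for each $\mu>0$, exactly one feasible pair $(X(\mu),S(\mu))$ satisfies $XS=\mu I$. It is called the $\mu$-center [8].

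Given $X,S\succ0$ and $\mu>0$, let $D\succ0$ be the NT scaling matrix, and define $V\succ0$, $D_X$ and $D_S$ by
$$X=\sqrt\mu\,DVD,\quad S=\sqrt\mu\,D^{-1}VD^{-1},\quad \Delta X=\sqrt\mu\,DD_XD,\quad \Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}.\tag{2.1}$$
Thus $XS=\mu DV^2D^{-1}$. For a nonsingular matrix $P$, the MZ symmetrization is
$$H_P(M)=\tfrac12\left(PMP^{-1}+(PMP^{-1})^T\right).$$
The choices $P=D^{-1}$, $P=S^{1/2}$ and $P=I$ give the NT, HKM and AHO scalings.

## 3 Generic Primal-Dual Algorithm for SDO

For a differentiable function $\psi$ on $(0,\infty)$, we define the search direction by
$$\begin{cases}\mathcal A\Delta X=0,\qquad \mathcal A^*\Delta y+\Delta S=0,\\ H_P(\Delta X\,S+X\Delta S)=-\mu H_P\left(DV\psi'(V)D^{-1}\right),\end{cases}\tag{3.1}$$
with $\Delta X,\Delta S\in\mathbb S^n$. The matrix $DV\psi'(V)D^{-1}$ is a matrix function of $XS/\mu$, so it can be formed without $D$. For $\psi'(t)=t-1/t$, system (3.1) is the usual MZ system. For $P=D^{-1}$, its last equation is $D_X+D_S=-\psi'(V)$, as in [22].

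The first two equations give $D_X\bullet D_S=0$. Writing $Z=D_X+D_S$, we therefore have
$$\|Z\|^2=\|D_X-D_S\|^2=\|D_X\|^2+\|D_S\|^2.\tag{3.2}$$

**Lemma 3.1.** *Suppose that $\lambda_1(V)\le2\lambda_n(V)$. For every nonsingular $P$, system (3.1) has a unique solution, and*
$$-\psi'(V)\bullet Z\ge\tfrac{\sqrt3}2\,\|\psi'(V)\|\,\|Z\|.$$
*If $\psi'(V)\ne0$, then $Z\ne0$.*

*Proof.* Given a solution, put $M=D_XV+VD_S+V\psi'(V)$ and $E=Z+\psi'(V)$. The last equation of (3.1) says that $(PD)M(PD)^{-1}$ is skew-symmetric. Hence
$$\|M+M^T\|^2-\|M-M^T\|^2=4\,Tr(M^2)\le0.$$
We have $M+M^T=VE+EV$ and $M-M^T=(D_X-D_S)V-V(D_X-D_S)$. Working in an eigenbasis of $V$ and using (3.2), we obtain
$$2\lambda_n(V)\|E\|\le(\lambda_1(V)-\lambda_n(V))\|Z\|.$$
So $\|E\|\le\frac12\|Z\|$.

For the homogeneous system the same argument applies with $E=Z$. It forces $Z=0$, and then $D_X=D_S=0$ and $\Delta y=0$. Since (3.1) is square, it has a unique solution.

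Finally, squaring $\|Z+\psi'(V)\|\le\frac12\|Z\|$ gives
$$-2\psi'(V)\bullet Z\ge\tfrac34\|Z\|^2+\|\psi'(V)\|^2\ge\sqrt3\,\|Z\|\,\|\psi'(V)\|.$$
This proves the remaining assertions. □

The algorithm includes a termination test. For $0<\varepsilon\le1$, put
$$\mu_\varepsilon=\frac\varepsilon{2n},\qquad J=\left\lceil\log_2\log_2\frac{8n^2}\varepsilon\right\rceil.\tag{3.3}$$
The test starts from a copy of the current iterate and takes $J$ full steps defined by
$$\mathcal A\Delta X=0,\qquad\mathcal A^*\Delta y+\Delta S=0,\qquad\Delta X\circ S+X\circ\Delta S=\mu_\varepsilon I-X\circ S.\tag{3.4}$$
These are ordinary AHO systems. The test *succeeds* if they are all nonsingular and the last pair satisfies $X,S\succ0$ and $X\bullet S\le\varepsilon$. Otherwise the copy is discarded.

The function $\psi$ and the proximity function $\Psi$ are specified in Section 4.

**Primal-Dual Algorithm for SDO**

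```
Input
  a threshold τ with 1/5 ≤ τ ≤ √n;  an accuracy 0 < ε ≤ 1;
  a barrier update parameter 0 < θ < 1;
  a strictly feasible (X⁰, y⁰, S⁰) with Ψ(X⁰, S⁰, 1) ≤ τ.
begin
  (X, y, S) = (X⁰, y⁰, S⁰);  μ = 1;  k = 0;
  while X•S > ε do                               (outer iteration)
    μ = (1 − θ)μ;
    while Ψ(X, S, μ) > τ and X•S > ε do          (inner iteration)
      choose any nonsingular P and solve (3.1);
      choose any α > 0 that keeps X and S positive definite
        and lowers Ψ by at least 1/1200;
      (X, y, S) = (X, y, S) + α(ΔX, Δy, ΔS);  k = k + 1;
      if J divides k, run the termination test,
        and return its output if it succeeds;
  return (X, y, S);
end.
```

Lemma 5.2 gives an explicit admissible step size. A line search may replace it by a longer one.

## 4 New Kernel Function and its Properties

Lemma 3.1 applies only when the eigenvalues of $V$ are within a fixed ratio of each other. We therefore need a proximity function that enforces this while $V$ travels a long way towards $I$.

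Let
$$\mathcal C=\{Y\in\mathbb S^n:\ \lambda_1(Y)-\lambda_n(Y)\le\tfrac13\}.$$
This set is closed and convex, and it contains $0$. It is invariant under orthogonal conjugation and under adding multiples of $I$. For $U\in\mathbb S^n$, let $R(U)$ be $U$ minus its projection onto $\mathcal C$, and put $d(U)=\|R(U)\|$.

These quantities are easy to compute. Let $\varphi(x)=\mathrm{sign}(x)\max\{|x|-\frac16,0\}$, and let $\nu\in\mathbb R$ minimize $\sum_i\varphi(\lambda_i(U)-\nu)^2$. The set $\mathcal C$ is the union of the spectral-norm balls of radius $\frac16$ around the multiples of $I$. Projection onto such a ball clips the eigenvalues, so
$$R(U)=\varphi(U-\nu I).$$

Define
$$F(U)=\|U\|-\log\left(1-16\,d(U)^2\right),$$
with $F(U)=+\infty$ when $d(U)\ge\frac14$. The function $F$ is convex and depends only on the eigenvalues of $U$. Our proximity function is
$$\Psi(X,S,\mu)=F(U),\qquad U=\log V.\tag{4.1}$$
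At each inner iteration we use
$$\psi(t)=\frac12(\log t)^2+\frac\omega2\,\varphi(\log t-\nu)^2,\qquad\omega=\frac{32\|U\|}{1-16\,d(U)^2},\tag{4.2}$$
where $\nu$ and $\omega$ are computed from the current $U$. Then
$$V\psi'(V)=\|U\|\,B,\qquad B=\frac U{\|U\|}+\frac{32\,R(U)}{1-16\,d(U)^2}.\tag{4.3}$$
The matrix $B$ is the gradient of $F$ at $U$, and it commutes with $V$.

The function (4.2) plays the role of the kernel. It is not a kernel function in the strict sense of [5, 22], since its parameters vary and it is not convex in $t$.

**Lemma 4.1.** *Let $U=\log V$ and $\Psi=F(U)<\infty$. Then*

(i) $\lambda_1(V)<2\lambda_n(V)$;

(ii) *if $\|U\|\le\frac15$, then $\Psi=\|U\|$;*

(iii) $X\bullet S\le4n\mu\,e^{2\Psi/\sqrt n}$.

*Proof.* Every $Y\in\mathbb S^n$ satisfies $\lambda_1(Y)-\lambda_n(Y)\le\sqrt2\|Y\|$. Therefore
$$\lambda_1(U)-\lambda_n(U)\le\tfrac13+\sqrt2\,d(U)<\tfrac13+\tfrac{\sqrt2}4<\log2,$$
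which is (i). If $\|U\|\le\frac15$, then $U\in\mathcal C$ because $\sqrt2/5<\frac13$. This gives (ii). For (iii), combine $X\bullet S=\mu\,Tr(V^2)$ with (i) and $\lambda_n(U)\le\|U\|/\sqrt n\le\Psi/\sqrt n$. □

The function $\Psi$ is finite whenever $\lambda_1(XS)\le e^{2/3}\lambda_n(XS)$. The iterates may thus lie at Frobenius distance of order $\sqrt n$ from the central path, in the scaled space. The starting condition holds at the $1$-center, which the self-dual embedding supplies [8].

**Lemma 4.2.** *For $V_1,V_2\succ0$,*
$$F\left(\tfrac12\,\mathrm{diag}\log\lambda(V_1V_2)\right)\le\tfrac12F(\log V_1)+\tfrac12F(\log V_2).$$

*Proof.* On diagonal matrices, $F$ is convex and invariant under permutations. By (F1), the left side is at most the value of $F$ at $\frac12\mathrm{diag}(\log\lambda(V_1)+\log\lambda(V_2))$. A second use of convexity finishes the proof. □

**Lemma 4.3.** *Suppose that $F(U)<\infty$ and $\|U\|\ge\frac15$, and put $\beta=\|B\|$. Then $\beta\ge1$, and every $Y\in\mathbb S^n$ with $\beta\|Y\|\le\frac1{10}$ satisfies*
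$$F(U+Y)\le F(U)+B\bullet Y+27\beta^2\|Y\|^2.$$

*Proof.* Write $R=R(U)$, $d=d(U)$, $B_1=32R/(1-16d^2)$ and $\chi=\|B_1\|$. Since $0\in\mathcal C$, the projection inequality gives $U\bullet R\ge0$. Hence $\beta^2\ge1+\chi^2$. Moreover,
$$\frac{16}{1-16d^2}=16+8d\chi\le16+2\chi\le17\beta\le17\beta^2.$$

Since $U-R\in\mathcal C$, we have $d(U+Y)\le\|R+Y\|$. It follows that
$$1-16\,d(U+Y)^2\ge(1-16d^2)(1-x),\qquad x=B_1\bullet Y+\frac{16\|Y\|^2}{1-16d^2}.$$
Put $r=\beta\|Y\|\le\frac1{10}$. Then $|x|\le r+17r^2\le2.7r<\frac12$, so
$$-\log(1-x)\le x+x^2\le B_1\bullet Y+17r^2+7.29r^2.$$
For the first term of $F$,
$$\|U+Y\|\le\frac{\|U\|^2+\|U+Y\|^2}{2\|U\|}\le\|U\|+\frac{U\bullet Y}{\|U\|}+2.5r^2.$$
Adding the last two estimates proves the lemma. □

## 5 Complexity Analysis

We first bound the growth of $\Psi$ at an update of $\mu$, and then its decrease in an inner iteration.

**Lemma 5.1.** *If $0<\mu_+\le\mu$, then*
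$$\Psi(X,S,\mu_+)\le\Psi(X,S,\mu)+\tfrac12\sqrt n\log(\mu/\mu_+).$$

*Proof.* The update adds $\frac12\log(\mu/\mu_+)I$ to $U$, and this leaves $d(U)$ unchanged. Apply the triangle inequality to $\|U\|$. □

### 5.1 Decrease in an inner iteration

**Lemma 5.2.** *Suppose that $\frac15<\Psi<\infty$, and let $P$ be any nonsingular matrix. The step size*
$$\widetilde\alpha=\frac{\lambda_n(V)}{128\,\beta\,\|Z\|}$$
*keeps $X$ and $S$ positive definite and lowers $\Psi$ by at least $\frac1{1200}$.*

*Proof.* By Lemma 4.1, $\|U\|>\frac15$ and Lemma 3.1 applies. Since $\beta\ge1$, we have $\psi'(V)\ne0$ and hence $Z\ne0$.

Put $v=\lambda_n(V)$ and $s=1/(128\beta)$. Let $\Delta_1=\widetilde\alpha D_X$, $\Delta_2=\widetilde\alpha D_S$ and $s_i=\|\Delta_i\|/v$. By (3.2), $s_1^2+s_2^2=s^2$. Thus $V+r\Delta_i\succeq v(1-s)I\succ0$ for $0\le r\le1$, and the new pair is positive definite.

At a matrix $A\succeq aI\succ0$, the first and second derivatives of the matrix logarithm in the direction $\Delta$ are
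$$\int_0^\infty T_t\Delta T_t\,dt\qquad\text{and}\qquad-2\int_0^\infty T_t\Delta T_t\Delta T_t\,dt,\qquad T_t=(A+tI)^{-1}.$$
Their norms are at most $\|\Delta\|/a$ and $\|\Delta\|^2/a^2$. At $A=V$, the inner product of the first with $B$ equals $(V^{-1}B)\bullet\Delta$, because $B$ commutes with $V$. By Taylor's formula, $Y_i=\log(V+\Delta_i)-U$ therefore satisfies
$$\|Y_i\|\le\frac{s_i}{1-s},\qquad B\bullet Y_i\le(V^{-1}B)\bullet\Delta_i+\frac{\beta s_i^2}{2(1-s)^2}.$$
Since $\beta s/(1-s)\le\frac1{127}$, Lemma 4.3 applies to $Y_1$ and $Y_2$.

The new value of $XS/\mu$ is similar to $(V+\Delta_1)(V+\Delta_2)$. Lemmas 4.2 and 4.3, together with $\beta\le\beta^2$, show that the new proximity $\Psi_+$ satisfies
$$\Psi_+-\Psi\le\frac{\widetilde\alpha}2(V^{-1}B)\bullet Z+\frac{27.5\,\beta^2s^2}{2(1-s)^2}.$$
By (4.3), $V^{-1}B$ is a positive multiple of $\psi'(V)$. Its norm is at least $\beta/(2v)$ by Lemma 4.1(i). Lemma 3.1 now gives
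$$\Psi_+-\Psi\le-\frac{\sqrt3}{1024}+\frac{13.75}{127^2}<-\frac1{1200}.\qquad\square$$

### 5.2 Total iteration bound

**Theorem 5.3.** *Let $0<\varepsilon\le1$, $0<\theta<1$ and $\frac15\le\tau\le\sqrt n$. Suppose that the starting pair is strictly feasible and $\Psi(X^0,S^0,1)\le\tau$. For every choice of the scaling matrices, the algorithm is well defined, and after $k$ inner iterations*
$$X\bullet S\le30\,n\exp\left(-\frac k{600\sqrt n}\right).\tag{5.1}$$
*It returns a strictly feasible pair with gap at most $\varepsilon$. Including the termination tests, it solves at most*
$$2\left\lceil600\sqrt n\,\log\frac{30n}\varepsilon\right\rceil$$
*Newton systems.*

*Proof.* By Lemmas 5.1 and 5.2, $\Psi$ stays finite and an admissible step always exists. Consider
$$\Xi=\Psi+\tfrac12\sqrt n\log\mu.$$
Initially $\Xi\le\sqrt n$. An update of $\mu$ does not increase $\Xi$, and an inner iteration lowers it by at least $\frac1{1200}$. Lemma 4.1(iii) reads $X\bullet S\le4ne^{2\Xi/\sqrt n}$. Since $4e^2<30$, this proves (5.1).

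Consequently there are at most $\lceil600\sqrt n\log(30n/\varepsilon)\rceil$ inner iterations. The number of outer iterations is finite as well, because $\Psi\le\tau$ implies $X\bullet S\le30n\mu$. Each test solves at most $J$ systems and follows $J$ inner iterations. So the tests at most double the count. □

The bound does not deteriorate as $\theta\to1$. It even covers a single update from $\mu=1$ to $\mu=\varepsilon/(30n)$.

## 6 Smoothed Complexity Analysis

### 6.1 The perturbed problem

A congruence transformation maps the $1$-center of any strictly feasible problem to $(I,I)$. In these coordinates $b=\mathcal AI$ and $C=\mathcal A^*y^0+I$. We keep the matrices $A_i$ fixed and arbitrary, and consider the perturbed data
$$b=\mathcal A(I+G),\qquad C=\mathcal A^*y^0+I-G.\tag{6.1}$$

**Assumption.** *The matrix $G$ is uniformly distributed on a convex body $\Omega\subseteq\{G\in\mathbb S^n:\|G\|\le\frac12\}$ that contains a Frobenius ball of radius $\sigma>0$.*

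Examples are the ball of radius $\sigma$ itself and independent uniform noise of sufficiently small width in the upper triangular entries.

The algorithm starts from the strictly feasible pair $X^0=I+G$, $S^0=I-G$. Here $V^2=I-G^2$, so $\|\log V\|\le\frac23\|G^2\|\le\frac16$. By Lemma 4.1(ii), the starting condition holds for every admissible $\tau$.

Let $\mathcal P$ be the orthogonal projector onto $\ker\mathcal A$, and let $\mathcal Q=\mathcal I-\mathcal P$. A pair $z=(X,S)$ satisfies the linear constraints exactly when
$$\mathcal Q(X-I)-\mathcal P(S-I)=G.\tag{6.2}$$
The component $\mathcal QG$ perturbs $b$, and the component $\mathcal PG$ perturbs $C$ modulo the span of the $A_i$. On the affine space (6.2) we have $(X-X^0)\bullet(S-S^0)=0$, that is,
$$X\bullet S=X\bullet S^0+X^0\bullet S-X^0\bullet S^0.\tag{6.3}$$
So the gap is an affine function there. Since $X^0,S^0\succeq\frac12I$ and $X^0\bullet S^0\le n$, it follows that
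$$Tr(X+S)\le4n\quad\text{for every feasible pair with }X\bullet S\le n.\tag{6.4}$$

We identify $\xi\in\mathbb S^n$ isometrically with the direction $(\mathcal P\xi,\mathcal Q\xi)$ of the space (6.2). The map $\mathcal F(z)=X\circ S$ then satisfies
$$\mathcal F(z+\xi)=\mathcal F(z)+\mathcal J(z)\xi+(\mathcal P\xi)\circ(\mathcal Q\xi),\qquad\mathcal J(z)\xi=S\circ\mathcal P\xi+X\circ\mathcal Q\xi,$$
and
$$\|(\mathcal P\xi)\circ(\mathcal Q\xi)\|\le\tfrac12\|\xi\|^2,\qquad\|\mathcal J(z)-\mathcal J(z')\|\le\|z-z'\|.\tag{6.5}$$
System (3.4) is Newton's method for $\mathcal F(z)=\mu_\varepsilon I$. We write $z(\mu)$ for the $\mu$-center.

### 6.2 Conditioning of the Newton system

Fix $0<\mu\le1$. The pairs $X,S\succ0$ with $XS=\mu I$ are parameterized by $W=X-S\in\mathbb S^n$ through
$$X=\tfrac12\left(\sqrt{W^2+4\mu I}+W\right),\qquad S=\tfrac12\left(\sqrt{W^2+4\mu I}-W\right).$$
Let $\Phi(W)$ be the left side of (6.2) for this pair. For $G\in\Omega$, the equation $\Phi(W)=G$ has exactly one solution $W(G)$, which corresponds to the $\mu$-center. By (6.4), $\|W(G)\|\le4n$.

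**Lemma 6.1.** *For every $W$, the derivative $\Phi'(W)$ satisfies $\xi\bullet\Phi'\xi>\|\Phi'\xi\|^2$ for $\xi\ne0$. Hence $K=\Phi'(W)^{-1}$ exists, and $\xi\bullet K\xi\ge\|\xi\|^2$ for all $\xi$. At the corresponding pair $z=(X,S)$,*
$$\|\mathcal J(z)^{-1}\|\le\frac{\|K\|}{\lambda_n(X+S)}.$$

*Proof.* Write $L_A\xi=A\circ\xi$. Since $X$ and $S$ commute, $L_X$ and $L_S$ are commuting, self-adjoint and positive definite. Thus $\mathcal T=L_{X+S}^{-1}L_X$ is self-adjoint with spectrum in $(0,1)$.

Differentiating $X\circ S=\mu I$ and $X-S=W$ gives $dX=\mathcal T\,dW$ and $dS=-(\mathcal I-\mathcal T)\,dW$. Therefore
$$\Phi'=\mathcal Q\mathcal T+\mathcal P(\mathcal I-\mathcal T),\qquad\mathcal I-\Phi'=\mathcal P\mathcal T+\mathcal Q(\mathcal I-\mathcal T).$$
For $\xi\ne0$ we obtain
$$(\xi-\Phi'\xi)\bullet\Phi'\xi=\mathcal T\xi\bullet(\mathcal I-\mathcal T)\xi>0.$$
This proves the assertions on $\Phi'$ and $K$.

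Finally, $\mathcal J(z)=L_S\mathcal P+L_X\mathcal Q=L_{X+S}(\Phi')^*$, and $\|L_{X+S}^{-1}\|=1/\lambda_n(X+S)$. □

The next lemma will control both $\|K\|$ and $\lambda_n(X+S)$.

**Lemma 6.2.** *Let $g:\mathbb S^n\to\mathbb S^n$ be continuously differentiable, with $g'$ self-adjoint and positive semidefinite everywhere. Suppose that $\|g(W(G))\|\le M$ on $\Omega$. Then, with $g'$ and $K$ evaluated at $W(G)$,*
$$\mathbb E\,\left\|(g')^{1/2}K(g')^{1/2}\right\|\le\frac{eNM}\sigma.$$

*Proof.* Put $\delta=\sigma/(NM)$. The derivative of $\Phi+\delta g$ has a positive definite symmetric part on all of $\mathbb S^n$, so this map is injective. Hence
$$T(G)=G+\delta g(W(G))=(\Phi+\delta g)(W(G))$$
is injective on $\Omega$. By the inverse function theorem it is continuously differentiable in the interior of $\Omega$, with derivative $\mathcal I+\delta g'K$.

Let $G_0$ be the center of a ball of radius $\sigma$ in $\Omega$. The map $T$ moves each point by at most $\sigma/N$. By convexity,
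$$T(\Omega)\subseteq\Omega+\tfrac1N(\Omega-G_0)=G_0+\left(1+\tfrac1N\right)(\Omega-G_0).$$
The change of variables formula gives
$$\mathbb E\,|\det(\mathcal I+\delta g'K)|=\frac{\mathrm{vol}\,T(\Omega)}{\mathrm{vol}\,\Omega}\le\left(1+\tfrac1N\right)^N\le e.$$

Put $K_g=(g')^{1/2}K(g')^{1/2}$, so that $\det(\mathcal I+\delta g'K)=\det(\mathcal I+\delta K_g)$. Since $\xi\bullet K_g\xi\ge0$,
$$\|(\mathcal I+\delta K_g)\xi\|^2\ge\|\xi\|^2+\delta^2\|K_g\xi\|^2.$$
All singular values of $\mathcal I+\delta K_g$ are therefore at least $1$, and the largest is at least $\delta\|K_g\|$. So $|\det(\mathcal I+\delta K_g)|\ge\delta\|K_g\|$, and the lemma follows. □

**Lemma 6.3.** *Let $0<\eta<1$ and $\Lambda=22n^3/(\sigma\eta)$. For each fixed $\mu\in(0,1]$, with probability at least $1-\eta$,*
$$\|\mathcal J(z(\mu))^{-1}\|\le\Lambda^2.$$

*Proof.* Apply Lemma 6.2 with $g(W)=W$ and $M=4n$. It gives $\mathbb E\|K\|\le4en^3/\sigma$. Since $4e<11$, Markov's inequality yields
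$$\Pr(\|K\|>\Lambda)\le\eta/2.$$

Next take $g(W)=\arctan(\Lambda W)$ and $M=2n\ge\frac\pi2\sqrt n$. By (F2), $g'$ is self-adjoint and positive semidefinite. The inequality $\xi\bullet K\xi\ge\|\xi\|^2$ implies $\|(g')^{1/2}K(g')^{1/2}\|\ge\|g'\|$. Hence $\mathbb E\|g'\|\le2en^3/\sigma$.

If $W$ has an eigenvalue $w$ with $|w|\le1/\Lambda$, then (F2) gives
$$\|g'\|\ge\frac\Lambda{1+\Lambda^2w^2}\ge\frac\Lambda2.$$
By Markov's inequality, this event has probability at most $4en^3/(\sigma\Lambda)\le\eta/2$.

Outside the two exceptional events, $\|K\|\le\Lambda$ and $X+S=\sqrt{W^2+4\mu I}\succeq\Lambda^{-1}I$. Lemma 6.1 completes the proof. □

### 6.3 Success of the termination test

Good conditioning at one center controls every feasible pair with a small gap.

**Lemma 6.4.** *Let $\|G\|\le\frac12$, $\kappa\ge1$ and $\gamma=(40n\kappa^2)^{-2}$. Suppose that $\|\mathcal J(\bar z)^{-1}\|\le\kappa$ at $\bar z=z(\gamma/n)$. If $\varepsilon\le\gamma$, then the termination test succeeds from every feasible pair with $X\bullet S\le\gamma$.*

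*Proof.* Let $\mathcal N$ be the set of feasible pairs with gap at most $\gamma$. It is convex by (6.3), and it contains $\bar z$ and $z_\varepsilon=z(\mu_\varepsilon)$. For $z\in\mathcal N$, (6.4) gives
$$\|\mathcal F(z)\|\le\|XS\|\le\sqrt{\lambda_1(X)\lambda_1(S)}\,\|X^{1/2}S^{1/2}\|\le2n\sqrt\gamma=\frac1{20\kappa^2}.$$
By (6.5), the distance $r=\|z-\bar z\|$ therefore satisfies
$$\frac r\kappa-\frac{r^2}2\le\|\mathcal F(z)-\mathcal F(\bar z)\|\le\frac1{10\kappa^2}.$$
This fails at $r=1/(8\kappa)$, where the left side equals $15/(128\kappa^2)$. Since $\mathcal N$ is convex, all its points lie within $1/(8\kappa)$ of $\bar z$.

Let $z_j$ be the iterates of the test, and put $e_j=\|z_j-z_\varepsilon\|$. Then $e_0\le1/(4\kappa)$. Whenever $e_j\le1/(4\kappa)$, we have $\|z_j-\bar z\|\le1/(2\kappa)$, and (6.5) gives $\|\mathcal J(z_j)^{-1}\|\le2\kappa$. Expanding $\mathcal F(z_\varepsilon)=\mu_\varepsilon I$ at $z_j$, we get
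$$e_{j+1}\le2\kappa\cdot\tfrac12e_j^2=\kappa e_j^2.$$
By induction, all the systems are nonsingular and $e_j\le\kappa e_j\le4^{-2^j}$. In particular, (3.3) gives
$$e_J<\frac\varepsilon{8n^2}=\frac{\mu_\varepsilon}{4n}.$$

The two matrices of $z_\varepsilon$ have product $\mu_\varepsilon I$. By (6.4), their eigenvalues are at least $\mu_\varepsilon/(4n)$. So both matrices of $z_J$ are positive definite.

Finally, $\|X^0\|^2+\|S^0\|^2=2n+2\|G\|^2\le4n$. By (6.3), the gap of $z_J$ is at most $n\mu_\varepsilon+2\sqrt n\,e_J\le\varepsilon$. □

### 6.4 Total iteration bound

**Theorem 6.5.** *Let $A_1,\dots,A_m$ be any linearly independent matrices, and let $b$ and $C$ be given by (6.1) under the Assumption. Start the algorithm from $(I+G,y^0,I-G)$.*

*For every $\eta\in(0,1)$, with probability at least $1-\eta$, the algorithm solves at most*
$$2\left\lceil6600\sqrt n\,\log\frac{22n^3}{\sigma\eta}\right\rceil+2\left\lceil\log_2\log_2\frac{8n^2}\varepsilon\right\rceil\tag{6.6}$$
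*Newton systems. The bound holds simultaneously for all $\varepsilon\in(0,1]$, $\theta\in(0,1)$ and $\tau\in[\frac15,\sqrt n]$, and for all scalings and admissible step sizes. The expected number of Newton systems is*
$$O\left(\sqrt n\log\frac n\sigma+\log\log\frac n\varepsilon\right),$$
*with an absolute constant.*

*Proof.* Put $\Lambda=22n^3/(\sigma\eta)$, $\kappa=\Lambda^2$ and $\gamma=(40n\kappa^2)^{-2}$. These numbers do not depend on $G$. By Lemma 6.3 with $\mu=\gamma/n$, the event
$$\mathcal E_\eta=\left\{\|\mathcal J(z(\gamma/n))^{-1}\|\le\kappa\right\}$$
has probability at least $1-\eta$. Assume that it occurs.

Since $\sigma\le\frac12$, we have $\Lambda\ge44n^3$, and so
$$\frac{30n}\gamma=48000\,n^3\Lambda^8\le\Lambda^{11}.$$
By (5.1), the gap is at most $\gamma$ after every inner iteration $k\ge k_0$, where $k_0=\lceil6600\sqrt n\log\Lambda\rceil$.

If $\varepsilon\ge\gamma$, the algorithm stops within $k_0$ inner iterations. If $\varepsilon<\gamma$ and it has not already stopped, then the first test with $k\ge k_0$ succeeds by Lemma 6.4. In both cases there are at most $k_0+J$ inner iterations. The tests at most double this number, which proves (6.6).

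For the expectation, let $j(G)$ be the least integer $j\ge1$ for which $\mathcal E_{e^{-j}}$ occurs. Then $\Pr(j(G)>j)\le e^{-j}$, so $\mathbb E\,j(G)<2$. Apply (6.6) with $\eta=e^{-j(G)}$ and take expectations. □

**Remark 6.6.** The term $\sqrt n\log\frac n\sigma$ is tied to the worst-case complexity of SDO. Let $\Omega$ be the ball of radius $\sigma$ around $0$, and let $(X,S)$ be feasible for (6.1) with gap at most $\varepsilon\le1$. Then
$$X'=\frac{X-G+\sigma I}{1+\sigma},\qquad S'=\frac{S+G+\sigma I}{1+\sigma}$$
is feasible for the unperturbed problem. By (6.4), its gap is at most
$$(X+2\sigma I)\bullet(S+2\sigma I)\le\varepsilon+10n\sigma.$$
Any smoothed bound in this model therefore gives a randomized worst-case bound for accuracy $\varepsilon+10n\sigma$. In particular, lowering the factor $\sqrt n$ in Theorem 6.5 would also lower it in the worst case.

**Remark 6.7.** Lemmas 6.3 and 6.4 do not depend on how the feasible pair was produced. The termination test can therefore be attached to any feasible primal-dual method, including that of [22].

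## 7 Conclusion

We have given a large-update IPM for SDO that, from a strictly feasible start near the central path, needs $O(\sqrt n\log\frac n\varepsilon)$ Newton systems with any Monteiro–Zhang scalings and any update parameter. When $b$ and $C$ are perturbed as in Section 6.1, the expected number is $O(\sqrt n\log\frac n\sigma+\log\log\frac n\varepsilon)$, whatever the constraint matrices. For fixed $\sigma$, the accuracy then contributes only an additive doubly logarithmic term.

The second bound concerns the perturbed problem and is not a worst-case statement. The constants have not been optimized, and we report no numerical experiments.
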